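\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Fetch}{\mathsf{Fetch}}

\begin{document}

\title{Single-Server Private Information Retrieval with Large Side Information: Almost Linearly Many Sequential Demands at Sublinear Download}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-server Private Information Retrieval with Side Information (PIR-SI) when the demands arrive one at a time. The server stores $K$ messages, and the user holds a uniformly random set of $M$ of them, unknown to the server. The user retrieves $D$ messages, chosen independently of this set, and must obtain each one before learning the next demand. The user may keep all past answers. Decoding must be error-free, and the entire demand sequence must remain perfectly private. Repeating the Partition and Code scheme downloads about $D^2K/M$ messages, which is as much as the whole database once $D$ reaches $\sqrt{M}$.

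We break this square-root barrier when the side information is large. For every $\delta>0$ there is $c>0$ such that, for large $K$, side information of size $M\geq K^{1-c}$ supports $K^{1-\delta}$ sequential demands with a total download of at most $K^{1-c}$ messages. A user who holds any fixed fraction of the database can make $K^{1-o(1)}$ sequential demands while downloading $o(K)$ messages. The protocol is linear, works over every finite field, and after a set-up asks only for uncoded messages. We also show that the exponent cannot be exactly $1$: any protocol, linear or not, whose queries do not depend on the message contents and whose download is below $K-M$ by a fixed fraction of $K$ serves only $O(K/\log K)$ sequential demands.
\end{abstract}

\section{Introduction}

In Private Information Retrieval (PIR), a user fetches messages from a database without disclosing which ones. With a single server and information-theoretic privacy, even one retrieval requires downloading all $K$ messages~\cite{CGKS}. Kadhe \emph{et al.}~\cite{KGHES} showed that side information changes this. If the user already holds $M$ random messages whose identities the server does not know, their Partition and Code (PC) scheme retrieves one more with a download of $\lceil K/(M+1)\rceil$.

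How many private retrievals can one stock of side information pay for? Heidarzadeh \emph{et al.}~\cite{HGKES} proved that retrieving $D>M$ messages requires a download of $K-M$, that is, of everything the user lacks. For $D\leq M$, their Generalized Partition and Code (GPC) scheme downloads about $KD/(D+\lfloor M/D\rfloor)$ messages. This is a small fraction of the database only when $D\ll\sqrt M$. If all the demands are known in advance, sparse-graph codes do much better (see Remark~\ref{rem:batch}). Those schemes arrange the side information around the demands, so they need every demand before the first query is sent.

A user who follows links, or who consults the database every day, cannot supply the demands in advance. Such a user can spend $M/D$ side information messages on each demand and run PC $D$ times, at a total cost of about $D^2K/M$. Again the saving disappears at $D\approx\sqrt M$. This limit looks natural. A PC query with $t$ sums ties about $K/t$ side information messages to the demand, and reusing them would link two demands. Hiding the side information as well costs $K-M$ for a single retrieval~\cite{KGHES}.

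\subsection{Main Contributions of This Work}

We show that, when the side information is large, it can last for almost linearly many sequential demands. We consider demands that do not depend on which messages the user holds, and we require zero error and perfect joint privacy.

Our main result (Theorem~\ref{thm:1}) is a protocol, which we call the Recursive Cube protocol. For any $\delta>0$ and a suitable $c>0$, it needs $K^{1-c}$ side information messages and a one-time download of at most $K^{1-c}$ linear combinations. After that, each demand costs at most $K^{\delta}$ uncoded messages.

We complement this with a converse (Theorem~\ref{thm:2}). When $M$ is a fixed fraction of $K$, the two results show that the largest number of sequential demands that a small fixed fraction of the database can serve is $K^{1-o(1)}$, but is $O(K/\log K)$. Thus sequential demands have the same exponent as a batch of demands, although they are strictly harder. Table~\ref{tbl:summary} summarizes the comparison.

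\begin{table}[t]
\caption{Number of demands served with $M=\lfloor\mu K\rfloor$ and total download at most $\tau K$, for fixed $\mu,\tau>0$ with $\mu+\tau<1$.}
\label{tbl:summary}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Demands & Scheme & Number served\\
\hline
Batch & GPC~\cite{HGKES} & $\Theta(\sqrt K)$\\
Batch & Expander codes (Remark~\ref{rem:batch}) & $\Theta(K)$\\
\hline
Sequential & Repeated PC & $\Theta(\sqrt K)$\\
Sequential & Recursive Cube (Theorem~\ref{thm:1}) & $K^{1-o(1)}$\\
Sequential & Any protocol (Theorem~\ref{thm:2}) & $O(K/\log K)$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

The batch problem was introduced in~\cite{HGKES} and, independently, in~\cite{LG}. It was related in~\cite{KHSK} to the cooperative locally recoverable codes of~\cite{RMV}. We borrow from~\cite{KGHES,KHSK} the use of a random relabeling to put the side information in prescribed positions.

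The closest model to ours is the online PIR-SI problem of Kazemi \emph{et al.}~\cite{KKHS}. There, the demands are drawn from outside the side information, and each is protected individually. The download of each round is minimized given that the earlier rounds were optimal, and the resulting scheme has downloaded half of the database after two rounds. Side information that is kept hidden so that it can be reused is studied in~\cite{HS}.

PIR with client preprocessing also supports long sequences of queries (see, e.g.,~\cite{CHK,ISW,WR}), including with information-theoretic privacy~\cite{ISW}. In those works the user's secret hints depend on essentially the whole database, and are obtained by streaming it or by using homomorphic encryption. In our setting the user's secret data consists of a small random sample of the messages, and everything else counts as download.

Our Lemma~\ref{lem:cube} combines two known ideas. The first is to expand a polynomial around a random point and divide the terms between two parties. It comes from two-server PIR~\cite{BIM,WY}, and a version with finite differences on Hamming balls appears in~\cite{HR}. The second is that the subset-inclusion matrix becomes sparse once the sets of atypical size are removed. It comes from upper bounds on matrix rigidity~\cite{Alman}; see also~\cite{AW,DE}. The greedy rule in Lemma~\ref{lem:lines} is the online matching argument of~\cite{MRS}. To our knowledge, the use of these ideas to mask one digit of an address with uncoded side information, and the recursion over the digits, are new.

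\section{Problem Formulation}\label{sec:PF}

We write $[K]$ for $\{1,\dots,K\}$. Logarithms are to base $2$, $h(\cdot)$ is the binary entropy function, and $\ell\triangleq\lceil\log K\rceil$.

A server stores messages $X=(X_1,\dots,X_K)$, independent and uniform over a finite field $\mathbb F$. The user knows $X_S=(X_i)_{i\in S}$, where the \emph{side information index set} $S$ is a uniformly random $M$-subset of $[K]$, independent of $X$. The server knows $M$ but not $S$.

The interaction consists of sessions $0,1,\dots,D$. Session $0$ is a \emph{set-up}, which may be merged into session $1$. At the start of session $j\geq1$, the user learns a \emph{demand} $W_j\in[K]$. The sequence $W=(W_1,\dots,W_D)$ is arbitrary, but does not depend on $S$. It may contain repetitions and elements of $S$, and a session takes place for every demand.

In session $j$ the user sends a query $Q_j$, which is a function of $S$, of $W_1,\dots,W_j$, and of private randomness independent of $X$. The server returns an answer $A_j$, which is a function of $X$ and $Q_0,\dots,Q_j$. The user may keep all the answers. A \emph{sequential PIR-SI protocol} must satisfy two conditions.

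\emph{Privacy condition:} The distribution of $Q=(Q_0,\dots,Q_D)$ is the same for all $W\in[K]^D$.

\emph{Recoverability condition:} For every $W$, every possible realization of $(S,Q)$, and every $j\in[D]$, the message $X_{W_j}$ is a function of $X_S$ and $A_0,\dots,A_j$.

The protocol has \emph{total download} at most $T$ if, for every realization of $Q$, the joint entropy of $A_0,\dots,A_D$ is at most $T\log|\mathbb F|$. As in~\cite{KGHES,HGKES}, the upload is not counted.

Since $Q_0,\dots,Q_j$ do not depend on later demands, the privacy condition implies that the distribution of $Q_j$ given the earlier queries does not depend on the demands. Both conditions therefore continue to hold if each $W_j$ is chosen as a function of $X$ and of the earlier queries and answers, even by the server.

\section{Main Results}\label{sec:MR}

Theorem~\ref{thm:1} gives the cost of our protocol, and Theorem~\ref{thm:2} limits every protocol. They are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}, respectively.

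\begin{theorem}\label{thm:1}
Let $K\geq 2$, $0<\eta\leq 1/20$, and
\[8\ell^3K^{1-\eta^3}\leq M\leq K.\]
For every $D$ and every finite field, there is a sequential PIR-SI protocol that downloads at most $8\ell^2K^{1-\eta^3}$ linear combinations of messages in the set-up, and at most
\[K^{2\eta+h(6\eta)}\]
uncoded messages in each later session.
\end{theorem}

The proof writes the address of a message as a string of digits. A small public summary, together with the side information, lets the user replace the first digit by a uniformly random one. The price is that several messages must now be retrieved, but their first digits can be disclosed. Each of them lies in a smaller database, where the user repeats the step.

\begin{theorem}\label{thm:2}
Suppose that a sequential PIR-SI protocol for $D$ demands has total download at most $T$, and that $\theta\triangleq1-(M+T)/K$ is positive. Then
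\[\theta D\log(\theta D)\leq D+\log\binom KM.\]
\end{theorem}

The proof shows that $S$ and the queries together reveal much of the order of the demands. The queries alone reveal nothing, so this information has to come from $S$.

\begin{corollary}\label{cor:1}
(i) For every $\delta>0$ there is $c>0$ such that, for all large $K$, all $M\geq K^{1-c}$, and all $D\leq K^{1-\delta}$, some sequential PIR-SI protocol has total download at most $K^{1-c}$.

(ii) Fix $\mu,\tau>0$ with $\mu+\tau<1$, and let $M=\lfloor\mu K\rfloor$. The largest number $D^*$ of sequential demands that can be served with total download at most $\tau K$ satisfies
\[\frac{K}{2^{O((\log K)^{2/3}(\log\log K)^{4/3})}}\leq D^*\leq O\!\left(\frac K{\log K}\right).\]
The lower bound is achieved with total download $O(K/\log K)$.
\end{corollary}

\begin{proof}
For (i), choose $\eta\leq1/20$ with $2\eta+h(6\eta)\leq\delta/2$, and let $c=\eta^3/2<\delta/2$. For large $K$, Theorem~\ref{thm:1} applies and gives a total download of at most
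\[8\ell^2K^{1-2c}+K^{1-\delta/2}\leq K^{1-c}.\]

For (ii), define $\eta$ by $K^{\eta^3}=8\ell^3K/M$, so that $\eta=\Theta((\log\log K/\log K)^{1/3})$. The set-up costs at most $M/\ell$. Each session costs at most $\Gamma=K^{2\eta+h(6\eta)}$, where
\[\log\Gamma=O\big((\log K)^{2/3}(\log\log K)^{4/3}\big).\]
Hence $\lfloor K/(\ell\Gamma)\rfloor$ demands cost at most $2K/\ell$ in total. Conversely, Theorem~\ref{thm:2} gives $\theta D\log(\theta D)\leq D+K$ with $\theta\geq1-\mu-\tau$, and so $D=O(K/\log K)$.
\end{proof}

\begin{remark}\label{rem:batch}
In the setting of Corollary~\ref{cor:1}(ii), a batch of $\Theta(K)$ demands known in advance can be served by combining known results. Expander codes~\cite{SS,RMV} provide a matrix with $K$ columns and at most $\tau K$ rows, each of weight at most $d$, in which every nonempty set of at most $\alpha K$ columns meets the support of some row exactly once. Here $d$ and $\alpha>0$ depend only on $\tau$. Any $D\leq\alpha K$ messages can then be decoded from the syndrome and at most $(d-1)D$ other messages. When $M\geq dD$, the random relabeling of~\cite[Theorem~4]{KHSK} turns this into a private scheme. In particular, the square-root limit for batches stated in~\cite{LG} does not hold in general, and Theorem~\ref{thm:2} separates sequential demands from batch demands.
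\end{remark}

\begin{remark}
Corollary~\ref{cor:1} determines the exponent of $D^*$, but not its exact order or the capacity. Theorem~\ref{thm:1} is of asymptotic interest, as its hypothesis forces $K$ to be very large. It does not cover small side information such as $M=\sqrt K$, where we do not know whether the square-root barrier can be broken. Finally, the privacy proof uses the independence of $W$ and $S$. We make no claim for the model of~\cite{KKHS}, in which all present and future demands are conditioned to avoid $S$.
\end{remark}

\section{Sequential PIR-SI Problem: Achievability}\label{sec:ach}

\subsection{Masking One Digit}

Let $n$ be even, let $1\leq s\leq n/2$ be an integer, and put
\[V\triangleq\{0,1\}^n,\qquad N\triangleq2^n,\qquad\varepsilon\triangleq e^{-2s^2/n}.\]
We identify elements of $V$ with subsets of $[n]$. Thus $|v|$ is the Hamming weight, $\oplus$ is the symmetric difference, and $\bar v$ is the complement. For $f:V\to\mathbb F$ and $J\in V$, define
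\begin{equation}\label{eq:mob}
\hat f(J)\triangleq\sum_{v\subseteq J}(-1)^{|J\setminus v|}f(v).
\end{equation}
By M\"obius inversion,
\begin{equation}\label{eq:inv}
f(v)=\sum_{J\subseteq v}\hat f(J).
\end{equation}
The \emph{digest} of $f$ consists of the values $f(v)$ with $|v|\leq n/2-s$ and the values $\hat f(J)$ with $|J|\geq n/2+s$. For $z,y\in V$, let
\begin{align*}
E(z)&\triangleq\{v:\min(|v\oplus z|,|v\oplus\bar z|)\leq n/2-s\},\\
R(y)&\triangleq\{v:\min(|v\oplus y|,|v\oplus\bar y|)\leq5s\}.
\end{align*}
By Hoeffding's inequality, the digest has at most $2\varepsilon N$ entries, and $|E(z)|\leq2\varepsilon N$.

In the protocol, the digest is downloaded in the set-up, and the values on $E(z)$ are side information for a secret $z$. The next lemma converts a demand for $f(u)$ into demands whose locations depend only on $u\oplus z$.

\begin{lemma}\label{lem:cube}
For all $u,z\in V$, the value $f(u)$ is a linear combination of the digest of $f$, the values of $f$ on $E(z)$, and the values of $f$ on $R(u\oplus z)$. The coefficients do not depend on $f$.
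\end{lemma}

The smallest case saves nothing, but shows the mechanism.

\begin{example}
Let $n=2$ and $s=1$. The digest consists of $f(00)$ and $\hat f(11)=f(11)-f(10)-f(01)+f(00)$. Suppose that $z=11$, so that $E(z)=\{00,11\}$, and that $u=10$. Then $u\oplus z=01$, and
\[f(10)=f(11)+f(00)-\hat f(11)-f(01).\]
The user obtains $f(10)$ by reading the location $01$. A user with $z=00$ and $u=01$ would read the same location.
\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Replacing $z$ by $\bar z$ changes neither $E(z)$ nor $R(u\oplus z)$. We may therefore assume that $y\triangleq u\oplus z$ has $|y|\leq n/2$. Let $g(a)\triangleq f(z\oplus a)$. By~\eqref{eq:inv},
\[f(u)=g(y)=\sum_{I\subseteq y}\hat g(I),\]
so it suffices to express each $\hat g(I)$ with $I\subseteq y$.

If $|I|\leq n/2-s$, then $\hat g(I)$ involves only the values $f(z\oplus a)$ with $a\subseteq I$, and these points lie in $E(z)$.

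Suppose that $|I|>n/2-s$. Substituting~\eqref{eq:inv} for $f$ into the definition of $\hat g(I)$ gives
\[\hat g(I)=\sum_{J\in V}\hat f(J)\sum_{a\subseteq I}(-1)^{|I\setminus a|}\,\mathbf 1\{J\subseteq z\oplus a\}.\]
If some $i$ lies in $I\setminus J$, then toggling $i$ in $a$ changes the sign but not the indicator, and the inner sum is zero. Thus $\hat g(I)$ is a combination of the values $\hat f(J)$ with $J\supseteq I$. Those with $|J|\geq n/2+s$ are in the digest. We expand each of the others by~\eqref{eq:mob} into values $f(v)$ with $v\subseteq J$. Those with $|v|\leq n/2-s$ are also in the digest.

For every remaining $v$, we have $v\subseteq J$, $I\subseteq J$, and $I\subseteq y$, where
\[|v|,|I|>\tfrac n2-s,\qquad|J|<\tfrac n2+s,\qquad|y|\leq\tfrac n2.\]
It follows that
\[|v\oplus y|\leq|J\setminus v|+|J\setminus I|+|y\setminus I|<2s+2s+s,\]
and so $v\in R(y)$.
\end{proof}

\subsection{Spreading the Demands}

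Each secret $z$ can be used only once, and the demands may be concentrated in a small part of the database. We therefore place each message in several copies of the cube $V$.

Let a set $U$ be partitioned into $N\geq2$ \emph{columns} $U_v$, $v\in V$, each of size $B$. A \emph{line} $\lambda$ consists of one element $\lambda(v)\in U_v$ from each column.

\begin{lemma}\label{lem:lines}
Suppose that $K\geq16$ and $|U|\leq2K$. There is a list of $4\ell B$ lines, each having $\ell$ slots, and a deterministic rule with the following property. Whenever at most $B/2$ distinct elements of $U$ arrive one at a time, the rule gives each of them, on arrival, an unused slot of a line that contains it.
\end{lemma}

\begin{proof}
Form $4\ell$ classes of $B$ lines each. For every class and every column, independently, match the elements of the column to the lines of the class by a uniformly random bijection. Lines in different classes are regarded as different.

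Let $1\leq r\leq B/2$, and fix a set of $r$ elements and a set $\Lambda$ of $r$ lines. In a given class, the probability that all these elements are matched to lines of $\Lambda$ is at most $(r/B)^r\leq2^{-r}$. Since $B\leq K$, the probability that, for some such $r$, some $r$ elements meet at most $r$ lines is at most
\[\sum_{r\geq1}(2K)^r(4\ell K)^r2^{-4\ell r}\leq\sum_{r\geq1}\left(\frac{8\ell}{K^2}\right)^r<1.\]
We can thus fix the lines so that any $r\leq B/2$ elements meet at least $r$ lines.

Number the slots of each line from $1$ to $\ell$. Among the unused slots of the lines through an arriving element, the rule picks one with the smallest number, breaking ties in a fixed order. If there is none, it rejects the element.

Let $Y_0$ be the set of all arriving elements, and let $Y_i$ be the set of those that receive no slot numbered at most $i$. For $i\geq1$, slot $i$ of every line meeting $Y_i$ has been given to an element of $Y_{i-1}\setminus Y_i$. There are at least $|Y_i|$ such lines, so $|Y_{i-1}|-|Y_i|\geq|Y_i|$. Hence $|Y_\ell|\leq2^{-\ell}B/2<1$, and no element is rejected.
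\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

The hypothesis implies $K^{\eta^3}\geq8$, that is,
\begin{equation}\label{eq:large}
\eta^3\log K\geq3.
\end{equation}
In particular, $K\geq16$. Let $n$ be the least even integer with $n\geq\eta\log K$, and let $s\triangleq\lceil\eta n\rceil$. By~\eqref{eq:large}, $\eta n\geq3/\eta\geq60$, and so $5s\leq6\eta n<n/2$. The definition of $\varepsilon$ and the entropy bound on the volume of a Hamming ball give
\begin{equation}\label{eq:par}
\varepsilon\leq K^{-\eta^3},\qquad|R(y)|\leq t\triangleq2^{1+nh(6\eta)}.
\end{equation}
Define
\[L\triangleq\left\lfloor\frac{\log K}n\right\rfloor,\qquad b\triangleq\left\lceil\frac K{N^L}\right\rceil,\qquad K'\triangleq bN^L.\]
Then $b\leq N$ and $K\leq K'\leq2K$.

We call the elements of $[K']$ \emph{positions}, and arrange them in a public tree of depth $L$. The root is $[K']$. Each node $U$ of depth less than $L$ is split into $N$ children $U_v$, $v\in V$, of equal size. The leaves have size $b$. At each inner node, we take the children as columns and fix the lines and the rule of Lemma~\ref{lem:lines}.

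The inner nodes of any one depth have $4\ell K'/N$ lines in total. Since $L\leq\ell/2$, the number of lines in the tree is at most
\begin{equation}\label{eq:lines}
4\ell^2K/N.
\end{equation}

\textbf{Recursive Cube Protocol:} Steps 1 and 2 form the set-up. Steps 3 and 4 are carried out in each later session.

\emph{Step 1:} For every slot of every line, the user draws an independent uniform \emph{key} $z\in V$. A key $z$ on a line $\lambda$ \emph{marks} the positions $\lambda(v)$, $v\in E(z)$. By~\eqref{eq:par} and~\eqref{eq:lines}, the number of marked positions is at most
\[\frac{4\ell^2K}N\cdot\ell\cdot2\varepsilon N\leq8\ell^3K^{1-\eta^3}\leq M.\]
The user takes the marked positions in $[K]$ and adds the smallest unmarked ones, to obtain a set $P\subseteq[K]$ of size $M$.

\emph{Step 2:} The user draws a permutation $\sigma$ of $[K]$ uniformly among those with $\sigma(P)=S$, and sends $Q_0=\sigma$. The \emph{value} of a position $x$ is $X_{\sigma(x)}$ if $x\leq K$, and is $0$ otherwise. Thus the user knows the value of every marked position. For a line $\lambda$, let $f_\lambda(v)$ be the value of $\lambda(v)$. The server returns the digest of $f_\lambda$ for every line $\lambda$.

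\emph{Step 3:} In session $j$, the user runs $\Fetch([K'],\sigma^{-1}(W_j))$ and sends the list of all requested positions as $Q_j$. For a node $U$ and a position $x\in U$, the procedure $\Fetch(U,x)$ is as follows. Its records are kept from one session to the next.
\begin{itemize}
\item[(a)] Request the $2N$ smallest positions of $U$ that were not requested in part (a) of an earlier call on $U$, or all of them if fewer remain. If none remain afterwards, stop.
\item[(b)] If $x$ has already been served at $U$, replace it by the smallest position of $U$ that has not. Record $x$ as \emph{served} at $U$. Use Lemma~\ref{lem:lines} to give $x$ an unused slot of a line $\lambda$ of $U$. Let $z$ be the key of this slot, let $u\in V$ be such that $x=\lambda(u)$, and put $y=u\oplus z$.
\item[(c)] For each $v\in R(y)$, in a fixed order, run $\Fetch(U_v,\lambda(v))$.
\end{itemize}

\emph{Step 4:} The server returns the values of the requested positions. The user decodes from the leaves to the root, applying Lemma~\ref{lem:cube} to $f_\lambda$ in each call that reached part (b).

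The procedure $\Fetch$ never looks at a message, so each session consists of one query and one answer.

\begin{lemma}\label{lem:valid}
The Recursive Cube protocol is a sequential PIR-SI protocol.
\end{lemma}

\begin{proof}
We first check that part (b) can always be carried out. A leaf has at most $N$ positions, so a call on a leaf stops in part (a). Let $U$ be an inner node with columns of size $B$. The $i$th call on $U$ reaches part (b) only if $2Ni<NB$. Hence fewer than $B/2$ positions are ever served at $U$, and a replacement is always available. The served positions are distinct, so Lemma~\ref{lem:lines} supplies a slot for each of them.

For recoverability, we show by induction, in the order in which the calls finish, that each call $\Fetch(U,x)$ gives the user the value of $x$, and of its replacement if there is one. If the call stops in part (a), every position of $U$ has been requested. Otherwise, the user has the digest of $f_\lambda$ from the set-up. The user knows $f_\lambda$ on $E(z)$ because these positions are marked, and on $R(u\oplus z)$ from the calls in part (c). Lemma~\ref{lem:cube} then gives $f_\lambda(u)$, which is the value of the served position. If $x$ was replaced, its value is known from the earlier call that served it. The call on the root therefore gives $X_{W_j}$.

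For privacy, fix $W$. The set $P$ is a function of the keys, and $S$ is uniform and independent of them. For any permutation $\pi$,
\[\mathbb P(\sigma=\pi\mid\text{keys})=\frac{\mathbb P(S=\pi(P)\mid\text{keys})}{M!\,(K-M)!}=\frac1{K!}.\]
Thus $\sigma$ is uniform, and the keys remain independent and uniform given $\sigma$.

Now also fix $\sigma$, and run Step 3 for all the sessions. This is a deterministic process that inspects keys one at a time, and never inspects the same key twice. Let $z_i$, $u_i$, and $y_i=u_i\oplus z_i$ be the quantities in the $i$th execution of part (b). Both $u_i$ and the slot that holds $z_i$ are determined by $z_1,\dots,z_{i-1}$. Given these earlier keys, $z_i$ is uniform on $V$, and hence so is $y_i$. It follows that $y_i$ is uniform given $y_1,\dots,y_{i-1}$.

Finally, the positions requested in part (a), and the decision to stop, depend only on $U$ and on the number of earlier calls on $U$. The nodes called in part (c) depend only on $U$ and $y$. Every session starts at the root. Therefore the sequence of called nodes, the ends of the sessions, and the queries $Q_1,\dots,Q_D$ are produced from $y_1,y_2,\dots$ by a rule that does not involve $W$. The distribution of $(Q_0,\dots,Q_D)$ is thus the same for all $W$.
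\end{proof}

\begin{lemma}\label{lem:cost}
The Recursive Cube protocol downloads at most $8\ell^2K^{1-\eta^3}$ linear combinations in the set-up, and at most $K^{2\eta+h(6\eta)}$ uncoded messages in each later session.
\end{lemma}

\begin{proof}
Each digest has at most $2\varepsilon N$ entries, so the first bound follows from~\eqref{eq:par} and~\eqref{eq:lines}.

A session makes at most $1+t+\dots+t^L\leq2t^L$ calls, and each call requests at most $2N$ positions in part (a). We have $n\leq\eta\log K+2$, $L\leq1/\eta$, and $Ln\leq\log K$. Hence
\begin{align*}
\log(4Nt^L)&=2+n+L+Ln\,h(6\eta)\\
&\leq4+1/\eta+\big(\eta+h(6\eta)\big)\log K.
\end{align*}
By~\eqref{eq:large}, $4+1/\eta\leq3/\eta^2\leq\eta\log K$. This gives the second bound.
\end{proof}

Lemmas~\ref{lem:valid} and~\ref{lem:cost} prove Theorem~\ref{thm:1}.

\section{Sequential PIR-SI Problem: Converse}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
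We may assume that $\theta D\geq1$, as otherwise the left side is not positive. Let $W_1,\dots,W_D$ be independent and uniform on $[K]$, and independent of $S$, $X$, and the user's randomness. By the privacy condition, $Q$ is independent of $W$. Hence
\begin{equation}\label{eq:info}
D\log K-H(W|S,Q)=I(W;S|Q)\leq\log\binom KM.
\end{equation}

For a realization of $(S,Q)$, let $C_j$ be the set of indices $i$ such that $X_i$ is a function of $X_S$ and $A_0,\dots,A_j$. This set is determined by $(S,Q_0,\dots,Q_j)$, and $C_0\subseteq\dots\subseteq C_D$. The messages are independent and uniform given $(S,Q)$, so comparing entropies gives $|C_D|\leq M+T$. The sets
\[\Delta_j\triangleq C_j\setminus C_{j-1},\qquad j\in[D],\]
are disjoint subsets of $[K]$.

Let $G\triangleq\{j\in[D]:W_j\in\Delta_j\}$. By the recoverability condition, $W_j\in C_j$. Also, $W_j$ is independent of $(S,Q_0,\dots,Q_{j-1})$, because it is not known when these queries are sent. Thus
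\[\mathbb P(j\in G)=\mathbb P(W_j\notin C_{j-1})\geq1-\frac{M+T}K=\theta,\]
and $\mathbb E|G|\geq\theta D$.

Given $(S,Q)$ and $G$, the demand $W_j$ has at most $|\Delta_j|$ possible values if $j\in G$, and at most $K$ otherwise. Since $H(G)\leq D$,
\[H(W|S,Q)\leq D+D\log K-\mathbb E\sum_{j\in G}\log\frac K{|\Delta_j|}.\]
As $\sum_{j\in G}|\Delta_j|\leq K$, the inequality of arithmetic and geometric means shows that the last sum is at least $|G|\log|G|$. The function $x\log x$ is convex on $[0,\infty)$ and increasing for $x\geq1$, so
\[\mathbb E\big[|G|\log|G|\big]\geq\theta D\log(\theta D).\]
Substituting these bounds into~\eqref{eq:info} completes the proof.
\end{proof}

\end{document}
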